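\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\woodelf}{\textsc{Woodelf}\xspace}
\newcommand{\hdwoodelf}{\textsc{WoodelfHD}\xspace}

\title{Two Subset Sums: A Short Proof of the WOODELF-HD Bounds\\ for Background SHAP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Background SHAP} explains a prediction of a tree ensemble by filling in missing features from a reference dataset. Wettenstein, Nadel and Boker showed that it can be computed in time linear in the number of rows, with $O(2^DD^2)$ preprocessing per leaf for trees of depth $D$. Their argument builds matrices of Shapley values of Boolean cubes and develops a Strassen-like recursion for multiplying them by a vector.

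We prove the same bounds directly from the definition of the Shapley value. A consumer row and a background row reach a leaf together exactly when the coalition lies between two sets, one determined by each row. Averaging over the background rows is therefore a sum over subsets, and so is summing over the coalitions. No cubes, matrices or block identities are needed.

The proof covers interaction values, Path-Dependent SHAP and arbitrary linear attributions. One further identity lowers the preprocessing per leaf to $O(2^DD)$, both for Shapley values and for interaction values, where the earlier bound was $O(2^DD^3)$.
\end{abstract}

\section{Introduction}

SHAP~\cite{lundberg2017} divides a model's prediction among its features according to their Shapley values~\cite{shapley} in a cooperative game. For decision tree ensembles, two games are in common use~\cite{lundberg2020}. In \emph{Background SHAP}, the features outside a coalition take their values from the rows of a background dataset. In \emph{Path-Dependent SHAP}, splits on those features are resolved at random, using the training counts stored in the tree.

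The original Background SHAP algorithm~\cite{lundberg2020} pairs each of the $n$ explained rows, called \emph{consumers}, with each of the $m$ background rows. \textsc{PLTreeSHAP}~\cite{zern} and \woodelf~\cite{woodelf} replace the product $mn$ by a sum, at the price of a factor $3^D$ for trees of depth $D$. \textsc{FastPD}~\cite{fastpd} also treats the two datasets separately, but spends exponential time on every row.

The \hdwoodelf algorithm of Wettenstein, Nadel and Boker~\cite{hd} lowers the base of the exponential in \woodelf from $3$ to $2$, and this exponential multiplies neither $m$ nor $n$. Subsequent work addresses partial dependence plots~\cite{woodelfpp} and the Path-Dependent game~\cite{quadrature}. We know of no earlier proof of the \hdwoodelf bounds other than that of~\cite{hd}. This paper gives a simpler one.

\subsection{Our Contributions}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
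\begin{tabular}{l|c|c|c|c}
\textbf{Task} & \textbf{Common terms} & \hdwoodelf~\cite{hd} & \textbf{Theorem~\ref{thm:main}} & \textbf{Theorem~\ref{thm:shared}}\\\hline
Values, time & $mTL+nTLD$ & $TL2^DD^2$ & $TL2^DD^2$ & $TL2^DD$\\
Interactions, time & $mTL+nTLD^2$ & $TL2^DD^3$ & $TL2^DD^3$ & $TL2^DD$\\\hline
Values, space & $n(f+D)+mD$ & $2^DD$ & $2^D$ & $2^D$\\
Interactions, space & $n(f^2+D)+mD$ & $2^DD^2$ & $2^D$ & $2^D$
\end{tabular}
\caption{Bounds for Background SHAP. Up to a constant factor, each bound is the sum of the common terms and the entry in the method's column. There are $f$ features, $n$ consumers, $m$ background rows and $T$ trees, each with at most $L$ leaves and depth at most $D$.}
\label{tab:bounds}
\end{table}

The main result of~\cite{hd} consists of the bounds in its Tables~1 and~2 and the vectorized procedure behind them, which works for any linear attribution. We prove it in the following form, which has a slightly smaller space bound. Table~\ref{tab:bounds} gives the notation and a comparison.

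\begin{theorem}\label{thm:main}
The exact Background Shapley values ($r=1$) or Shapley interaction values ($r=2$) of all consumers can be computed in
\[
\text{time } O(mTL+nTLD^r+TL2^DD^{r+1})
\quad\text{and space } O(2^D+n(f^r+D)+mD).
\]
The same holds for Banzhaf values and interactions, and, without the terms containing $m$, for the Path-Dependent game. Moreover, any linear function of a leaf's game can be tabulated for all possible consumers, from its coefficients and the frequencies of the background patterns, by $O(D)$ operations on vectors of length at most $2^D$.
\end{theorem}

We count arithmetic operations and operations on $D$-bit indices at unit cost. The input is read-only, and results are added to an output array that is initially zero. These conventions are also implicit in the bounds of~\cite{hd}.

Sect.~\ref{sec:game} gives the definitions, and Sects.~\ref{sec:sums} and~\ref{sec:alg} give the proof, which uses no outside result. Sect.~\ref{sec:shared}, which the proof does not need, improves the preprocessing time by a factor of $D^r$.

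\subsection{Key Ideas}

The argument of~\cite{hd} first takes the Shapley value for each pair of consumer and background patterns, and then averages over the background. This order of operations creates a matrix with $3^D$ non-empty entries, whose structure must then be recovered. That takes two block identities at every scale, a recursion based on them, a reduction to the secondary diagonal, and a conversion of the recursion into vector operations. The construction itself rests on the cube representation and the Shapley formula for cubes from~\cite{woodelf}.

We average first and take the Shapley value second, so the matrix never arises:
\begin{enumerate}
\item A coalition $S$ leads to a given leaf exactly when $F\subseteq S\subseteq A$. Here $F$ holds the features on which the background row leaves the path, and $A$ those on which the consumer follows it.
\item Averaging over the background is a sum over all $F\subseteq S$.
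\item Taking the Shapley value is a weighted sum over all $S\subseteq A$.
\end{enumerate}

The ingredients are known. The factorization of a leaf's game into a consumer indicator and a background frequency is the starting point of \textsc{FastPD}~\cite[Sect.~3.2]{fastpd}, which obtains the frequencies by keeping a list of rows for each coalition. Counting background patterns and looking up consumer patterns follows~\cite{woodelf}. Using one bit per feature and processing one leaf at a time follows~\cite{gputreeshap,hd}. The fast method for subset sums is due to Yates~\cite{yates}, and it is a standard tool for summing over pairs of sets~\cite{halves}. Our contribution is the derivation. For a single attribution it leads to the same arithmetic as the unrolled recursion of~\cite{hd} (see Appendix~\ref{app:matrices}), whereas the algorithm of Sect.~\ref{sec:shared} is different.

\section{The SHAP Game of a Leaf}
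\label{sec:game}

Let $N=\{1,\dots,f\}$ be the set of features. Every internal node of a decision tree sends a row to one of its two children by testing a single feature. Every leaf $l$ has a weight $w_l$, and the ensemble outputs the total weight of the leaves that the row reaches. A \emph{game} is a function $g:2^N\to\mathbb{R}$.

\begin{definition}[Leaf Game]\label{def:game}
Fix a leaf $l$, a consumer $c$ and a coalition $S\subseteq N$.
\begin{itemize}
\item In the \emph{Background} game, $g_{l,c}(S)$ is the fraction of background rows $b$ for which the \emph{hybrid row}, equal to $c$ on $S$ and to $b$ elsewhere, reaches $l$.
\item In the \emph{Path-Dependent} game, $g_{l,c}(S)$ is the probability that a walk from the root reaches $l$. The walk follows $c$ at splits on features in $S$. At other splits it takes each edge with probability equal to its \emph{cover ratio}, the fraction of the node's training rows that took that edge.
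\end{itemize}
In both cases, the game that explains $c$ is $\sum_l w_l\,g_{l,c}$, summed over the leaves of all trees.
\end{definition}

\begin{definition}[Values and Interactions~\cite{shapley,grabisch}]\label{def:value}
Let $I\subseteq N$ have size $r\ge1$. Treat $I$ as one item, arrange it and the other features in a uniformly random order, and let $R$ be the set of features that precede it. Put
\[
\phi_I(g)=\mathbb{E}\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,g(R\cup J).
\]
This is the \emph{Shapley value} for $r=1$ and the \emph{Shapley interaction value} for $r=2$. The \emph{Banzhaf} versions take $R$ to be a uniformly random subset of $N\setminus I$.
\end{definition}

Since $\phi_I$ is linear, it suffices to treat one leaf $l$. Let $U$ be the set of features tested on the path to $l$, and let $k=|U|\le D$. The game $g=g_{l,c}$ depends only on $S\cap U$. If $I\not\subseteq U$, the terms in Def.~\ref{def:value} cancel in pairs, so $\phi_I(g)=0$. If $I\subseteq U$, a set $S\subseteq U$ occurs in Def.~\ref{def:value} when $J=S\cap I$ and $R\cap U=S\setminus I$. This gives the usual explicit form
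\begin{equation}\label{eq:coeff}
\phi_I(g)=\sum_{S\subseteq U}\lambda_I(S)\,g(S),
\qquad
\lambda_I(S)=(-1)^{|I\setminus S|}\,p_{|S\setminus I|},
\end{equation}
where $p_t$ is the probability that $R\cap U$ equals a given $t$-element subset of $U\setminus I$. For Shapley values, the relative order of $I$ and the $k-r$ other path features is uniform, so $p_t=t!\,(k-r-t)!/(k-r+1)!$. For Banzhaf values, $p_t=2^{r-k}$.

Any other linear function $v$ of games on $U$ likewise has the form $v(g)=\sum_{S\subseteq U}\lambda(S)g(S)$. We call $\lambda$ its table of \emph{coefficients}.

\section{Two Subset Sums}
\label{sec:sums}

For a table $y$ indexed by the subsets of $U$, the table of \emph{subset sums}, also called the zeta transform, is
\[
(Zy)(A)=\sum_{S\subseteq A}y(S).
\]

\begin{lemma}[Yates~\cite{yates}]\label{lem:yates}
The table $Zy$ can be computed in place by $k$ additions of vectors of length $2^{k-1}$.
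\end{lemma}

\begin{proof}
Number the elements of $U$ from $1$ to $k$. In pass $j=1,\dots,k$, add entry $A\setminus\{j\}$ to entry $A$, simultaneously for all $A\ni j$. By induction, after pass $j$ entry $A$ is the sum of the original $y(S)$ over all $S\subseteq A$ with $A\setminus S\subseteq\{1,\dots,j\}$. Indeed, nothing changes if $j\notin A$, and otherwise the two entries being added account for the sets $S$ with and without $j$.
\end{proof}

\begin{definition}[Failed and Passed Features]\label{def:fail}
For a row $x$, let $F(x)\subseteq U$ be the set of features $j$ such that some split on $j$ along the path to $l$ sends $x$ off that path. Let $A(x)=U\setminus F(x)$. For $G\subseteq U$, the \emph{pattern frequency} $h(G)$ is the fraction of background rows $b$ with $F(b)=G$.
\end{definition}

Let $\rho_j$ be the product of the cover ratios of the path edges that leave a split on feature $j$. Define a table $q$ by
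\begin{equation}\label{eq:q}
q=Zh\quad\text{(Background)},
\qquad\qquad
q(S)=\prod_{j\in U\setminus S}\rho_j\quad\text{(Path-Dependent)}.
\end{equation}
The next lemma is the core of the proof. A dot denotes the entrywise product of two tables.

\begin{lemma}\label{lem:main}
If $v$ is linear with coefficients $\lambda$, then for every consumer $c$,
\[
v(g_{l,c})=\bigl(Z(\lambda\cdot q)\bigr)(A(c)).
\]
\end{lemma}

\begin{proof}
Let $S\subseteq U$. The hybrid of $c$ and $b$ reaches $l$ exactly when $c$ passes every feature in $S$ and $b$ passes every feature in $U\setminus S$, that is, when
\[
F(b)\subseteq S\subseteq A(c).
\]
Averaging over $b$ shows that $g_{l,c}(S)$ equals $q(S)$ if $S\subseteq A(c)$, and $0$ otherwise. The same is true in the Path-Dependent game, by multiplying the probabilities of the edges on the path. Hence $v(g_{l,c})=\sum_{S\subseteq A(c)}\lambda(S)q(S)$.
\end{proof}

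Thus the single table $Z(\lambda\cdot Zh)$ answers all consumers against the whole background dataset. Table~\ref{tab:example} shows an example.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c|c}
 & $\emptyset$ & $\{1\}$ & $\{2\}$ & $\{1,2\}$\\\hline
$h$ & $1/4$ & $1/2$ & $1/4$ & $0$\\
$q=Zh$ & $1/4$ & $3/4$ & $1/2$ & $1$\\
$\lambda_{\{1\}}$ & $-1/2$ & $1/2$ & $-1/2$ & $1/2$\\
$Z(\lambda_{\{1\}}\cdot q)$ & $-1/8$ & $1/4$ & $-3/8$ & $1/2$
\end{tabular}
\caption{A leaf with $U=\{1,2\}$ and four background rows, whose failed sets are $\emptyset,\{1\},\{1\},\{2\}$. The Shapley value of feature $1$ in $g_{l,c}$ is in the last row, in column $A(c)$.}
\label{tab:example}
\end{table}

\section{The Algorithm}
\label{sec:alg}

Alg.~\ref{alg:main} applies Lemma~\ref{lem:main} at every leaf.

\begin{algorithm}[ht]
\caption{Values of order $r$ by subset sums}
\label{alg:main}
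\begin{algorithmic}[1]
\For{each leaf $l$ of each tree, in depth-first order}
  \State Obtain $U$ and the sets $F(x)$ of all consumer and background rows \label{line:sets}
  \State Compute $q$ by Formula~\ref{eq:q} \label{line:q}
  \For{each $I\subseteq U$ with $|I|=r$} \label{line:loop}
    \State $y\gets Z(\lambda_I\cdot q)$ \label{line:table}
    \State $\mathit{values}[c][I]\mathrel{+}=w_l\,y(A(c))$ for every consumer $c$ \label{line:fetch}
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Alg.~\ref{alg:main} is correct by Formula~\ref{eq:coeff} and Lemma~\ref{lem:main}. The last claim of the theorem follows from Lemmas~\ref{lem:yates} and~\ref{lem:main}, since $Z(\lambda\cdot Zh)$ takes $2k+1$ vector operations. It remains to count time and space.

For line~\ref{line:sets}, number the features on the current path in order of first appearance, and store each $F(x)$ as a bit mask, empty at the root. To descend an edge, find the number of the tested feature, copy the masks, and set that bit for the rows that the split sends the other way. This takes $O(m+n+D)$ time for each of the fewer than $2TL$ edges.

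At a leaf, line~\ref{line:q} takes $O(m+2^DD)$ time. Each coefficient in Formula~\ref{eq:coeff} can be evaluated in $O(D)$ time, so line~\ref{line:table} takes $O(2^DD)$. Line~\ref{line:fetch} takes $O(n)$. There are at most $D^r$ sets $I$ and $TL$ leaves, which gives the time bound.

The algorithm stores $O(1)$ tables of length at most $2^D$, the $m+n$ masks at each node of the current path, and $O(nf^r)$ outputs. This gives the space bound. The Path-Dependent game uses no background rows, so there the terms containing $m$ disappear.
\end{proof}

\section{Sharing Tables Between Features}
\label{sec:shared}

Like \hdwoodelf, Alg.~\ref{alg:main} builds one table for each feature or pair of features. In fact, two tables per leaf serve all features, and three serve all pairs. The reason is that a sum over the subsets of $A$ that avoid $J$ is just the subset sum at $A\setminus J$. Lookups at $A$ and $A\setminus\{i\}$ were used for the Path-Dependent game in \textsc{FastTreeSHAP} v2~\cite[Theorem~2]{fasttreeshap}, and they recall the potential of Hart and Mas-Colell~\cite{hart}. The argument below needs no product structure in $q$.

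\begin{theorem}\label{thm:shared}
In Theorem~\ref{thm:main}, the term $TL2^DD^{r+1}$ can be replaced by $TL2^DD$, with the same space bound.
\end{theorem}

\begin{proof}
Consider a leaf with $k\ge r$, and put $p_t=0$ for $t$ outside $\{0,\dots,k-r\}$. For $S\subseteq U$, write $t=|S|-r$ and define
\[
\mu_0(S)=p_t,\qquad
\mu_1(S)=-p_t-p_{t+1},\qquad
\mu_2(S)=p_t+2p_{t+1}+p_{t+2}.
\]
Let $I\subseteq U$ have size $r$, and let $d=|I\setminus S|$. Then $|S\setminus I|=t+d$, and checking $d=0,1,2$ gives
\[
\lambda_I(S)=(-1)^dp_{t+d}=\sum_{j=0}^{d}\binom{d}{j}\mu_j(S)=\sum_{J\subseteq I\setminus S}\mu_{|J|}(S).
\]
Multiply by $q(S)$, sum over $S\subseteq A(c)$, and exchange the two sums. By Lemma~\ref{lem:main},
\[
\phi_I(g_{l,c})=\sum_{J\subseteq I}P_{|J|}\bigl(A(c)\setminus J\bigr),
\qquad\text{where } P_j=Z(\mu_j\cdot q).
\]
The tables $P_0,\dots,P_r$ do not depend on $I$, and they take $O(2^DD)$ time and $O(2^D)$ space to build. Replace lines~\ref{line:loop}--\ref{line:fetch} of Alg.~\ref{alg:main} by building them once and making $2^r\le4$ lookups for each pair $(c,I)$.
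\end{proof}

\section{Conclusion}

The \hdwoodelf bounds follow from the condition $F(b)\subseteq S\subseteq A(c)$, with one subset sum for each inclusion. The same view shows that a constant number of tables per leaf suffices, which saves a factor of $D$ in preprocessing for Shapley values and $D^2$ for interaction values. These results are operation counts in exact arithmetic. We have not measured running times or studied the rounding error of the shared tables.

\appendix

\section{A Subset View of the $M$ Matrices}
\label{app:matrices}

In~\cite[Sect.~3]{hd}, the last claim of Theorem~\ref{thm:main} is stated as a fast product of a matrix $M$ with an arbitrary vector, using only the secondary diagonal of $M$. This appendix translates our proof into that form.

A row of $M$ is indexed by a consumer pattern, whose $1$-bits form a set $A\subseteq U$. A column is indexed by a background pattern, whose $0$-bits form a set $G\subseteq U$. The entry is the value of a linear function $v$ on the cube
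\[
\bigwedge_{j\in G}x_j\;\wedge\bigwedge_{j\in U\setminus A}\neg x_j ,
\]
and it is zero if the cube is unsatisfiable. As a game, this cube is the indicator of $G\subseteq S\subseteq A$. If $v$ has coefficients $\lambda$, it follows that
\[
M[A][G]=\sum_{G\subseteq S\subseteq A}\lambda(S),
\qquad\text{and hence}\qquad
Mh=Z(\lambda\cdot Zh)
\]
for every real vector $h$. By Lemma~\ref{lem:yates}, the product costs $k2^k$ additions and $2^k$ multiplications. It reads only the entries $M[S][S]=\lambda(S)$. Their row and column patterns are complementary, so they form the secondary diagonal. The transposed convention in~\cite[Appendix~A]{hd} is also covered, since exchanging every $x_j$ with $\neg x_j$ turns $v$ into another linear function.

The downward and upward passes of~\cite[Appendix~B]{hd} are the two applications of $Z$.

\end{document}
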